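# Asymptotic Representation Cost of Deep Residual Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what weight decay penalizes, in function space, in deep residual networks with a smooth activation and one weight matrix per block. We first show that the least sum of squared weights with which $L$ layers can approximate a non-affine function is of order $(\log L)^2/L$. We then identify the constant: in units of $(\log L)^2/(4K^2L)$, where $K$ is the Lipschitz constant of the activation, a generic function of $r$ linear forms costs exactly $r$. In particular, a network that is nonlinear in every layer is biased towards multi-index models, even when its output is scalar. Finally, we show that networks attaining this cost have weight matrices of approximate rank $r$, and that their hidden layers recover the $r$ relevant directions.

## 1 Introduction

A residual network [7] builds its output by adding a nonlinear correction to the hidden state at each layer. With $L$ layers and width $D$, it takes the form

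$$h_0=(x,0)\in\mathbb R^D,\qquad h_{k+1}=h_k+\sigma(A_kh_k+b_k),\qquad F(x)=Uh_L+c. \tag{1.1}$$

Here $x\in\mathbb R^d$ is the input, $\sigma$ acts on each coordinate, and $U$ extracts coordinates $d+1,\dots,d+m$. The matrices $A_k$ and the biases $b_k,c$ are trained. Weight decay adds to the loss a multiple of

$$\kappa^2=\sum_{k=0}^{L-1}\|A_k\|_F^2, \tag{1.2}$$

and, as is customary, leaves the biases free.

The effect of this penalty on the learned function is described by the *representation cost*, the least penalty needed to approximate a given target. It has been computed for shallow ReLU networks [19, 14] and for linear networks [5]. Parkinson, Ongie and Willett [16] showed that, when many linear layers precede a single ReLU layer, the normalized cost tends to the number of linear forms on which the target depends. In that architecture, weight decay therefore favors multi-index models.

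However, their analysis requires all layers but one to be linear. To our knowledge, it has remained open whether a network that is nonlinear throughout has the same bias. For deep feedforward networks with a homogeneous activation, Jacot [9] bounds the limiting cost between the Jacobian rank and the bottleneck rank of the target. Boix-Adserà [1] obtains a bias towards low bottleneck rank for certain residual networks. Both ranks are at most the output dimension, so for scalar targets they do not distinguish a function of one variable from a function of $d$ variables.

**Contributions.** We answer this question for the architecture (1.1) with a smooth activation. For a generic function of $r$ linear forms, the representation cost is asymptotic to

$$r\,\frac{(\log L)^2}{4K^2L},\qquad K=\sup|\sigma'|.$$

The upper bound needs only a fixed width, and the lower bound holds at every width. This gives the exact weight norm at which deep residual networks become universal approximators. We also describe all asymptotically optimal networks and show that they identify the relevant subspace of the input.

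Our starting point is an idea of Cont, Rossier and Xu [4], also present in [3]. They regard the weights as the increments of a path, and the network as a nonlinear Euler scheme driven by that path. Expanding the activation shows that the first-order dynamics is linear and that nonlinearity enters through the quadratic variation of the path. They use this to find the limits of the hidden states. We apply it to a variational problem, by noting that the penalty (1.2) *is* this quadratic variation. A cheap network is then a composition of boundedly many maps, each close to a polynomial on very large balls. A covering argument converts this fact into a sharp lower bound.

**Outline.** Section 2 defines the cost and two notions of rank. Section 3 identifies the limit of the cost. Section 4 describes the optimal weights. Examples and genericity are treated in Appendix A.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of a linear or multilinear map, and $\nabla^j$ for the $j$-th derivative. Singular values are ordered as $s_1\ge s_2\ge\cdots$. For a map $H$ of $r$ variables, $\operatorname{Jac}H=\prod_{i\le r}s_i(\nabla H)$. The $r$-dimensional Hausdorff measure is $\mathcal H^r$. Constants $C$ may change from line to line but never depend on $L$ or $D$.

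## 2 Representation cost

### 2.1 Scaling of the penalty with depth

Let $\mathcal X\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $f:\mathcal X\to\mathbb R^m$ be continuous. The width satisfies $D\ge d+2m$ and may depend on $L$ in any way.

**Assumption 1** (Activation function). The function $\sigma$ is $C^\infty$ and not affine, and each derivative $\sigma^{(j)}$, $j\ge1$, is bounded.

This covers tanh, the logistic function, softplus, GELU, SiLU and sine. We measure the penalty in units of

$$\omega_L=\frac{(\log L)^2}{4K^2L}.$$

**Definition 1** (Representation cost). Let $R_L(f,\varepsilon)$ be the infimum of $\kappa^2$ over networks of depth $L$ with $\sup_{\mathcal X}|F-f|\le\varepsilon$. Set

$$\underline R(f)=\lim_{\varepsilon\downarrow0}\liminf_{L\to\infty}\frac{R_L(f,\varepsilon)}{\omega_L},\qquad \overline R(f)=\lim_{\varepsilon\downarrow0}\limsup_{L\to\infty}\frac{R_L(f,\varepsilon)}{\omega_L}.$$

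When the two agree, we write $R(f)$.

### 2.2 Two notions of rank

**Definition 2** (Index rank). The vectors $v$ for which the distributional derivative $\partial_vf$ is constant in the interior of $\mathcal X$ form a linear space. Its orthogonal complement $\mathcal V(f)$ is the *index space* of $f$, and $\operatorname{ind}(f)=\dim\mathcal V(f)$.

Since $\mathcal X$ is convex, $\operatorname{ind}(f)$ is the least $r$ such that

$$f(x)=g(\Pi x)+\Lambda x \tag{2.1}$$

with $g$ continuous, $\Pi\in\mathbb R^{r\times d}$ and $\Lambda\in\mathbb R^{m\times d}$. The rows of $\Pi$ may be any basis of $\mathcal V(f)$. This is the index rank of [16], taken modulo affine functions.

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. An *$r$-cube* is the image of $[0,\eta]^r$, for some $0<\eta\le1$, under an affine isometry.

**Definition 3** (Transcendence rank). A function is *arc-free* on a set if every semialgebraic subset of its graph over that set is finite. Let $\operatorname{trk}(f)$ be the largest $r$ such that $f$ is arc-free on some $r$-cube contained in $\mathcal X$.

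In the terminology of Pila and Wilkie [18], an arc-free graph has empty algebraic part.

**Remark 1.** Suppose that (2.1) holds with $\Pi$ of rank $r$ and $g$ arc-free on $\Pi\mathcal X$. Then $f$ is arc-free on any $r$-cube in $\mathcal X$ parallel to the row space of $\Pi$, so $\operatorname{trk}(f)\ge r\ge\operatorname{ind}(f)$. By Lemma 3 in the appendix, a generic continuous $g$, in the sense of Baire category, is arc-free.

## 3 Deep network limit

### 3.1 Limit of the representation cost

We first explain where the unit $\omega_L$ comes from. A penalty of order $1/L$, up to logarithms, allows individual matrices of size about $L^{-1/2}$. Such a matrix only probes the nonlinearity of $\sigma$ along directions that have already been stretched by about $\sqrt L$. Spreading this stretching evenly over the layers takes weights of size $\log L/(2KL)$, at a total cost of $\omega_L$ per direction.

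A network need not follow this plan. It can stretch different directions at different depths, stretch curved coordinates, or amplify a weak nonlinearity afterwards. The next theorem shows that, for generic targets, none of these strategies lowers the leading term.

**Theorem 1** (Limit of the representation cost). *Under Assumption 1, every continuous $f$ satisfies*

$$\operatorname{trk}(f)\le\underline R(f)\le\overline R(f)\le\operatorname{ind}(f).$$

*Moreover, $\underline R(f)\ge1$ whenever $f$ is not affine.*

Together with Remark 1 and Lemma 3, this gives exact values.

**Corollary 1** (Exact costs). *Let Assumption 1 hold.*

1. *If $f$ has the form (2.1), with $\Pi$ of rank $r$ and $g$ arc-free, then $R(f)=r$. This covers a comeagre set of link functions $g$.*
2. *Every $f$ with $\operatorname{ind}(f)\le1$ has $R(f)=\operatorname{ind}(f)$.*
3. *If $B>d$, every continuous function is a uniform limit, as $L\to\infty$, of networks with $\kappa^2\le B\omega_L$. If $B<d$, this is false at any width.*

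For example, $\sum_{i\le d}e^{x_i}$ costs $d$, and $\log\sum_{i\le d}e^{x_i}$ costs $d-1$.

Some hypothesis on $g$ is necessary. The second-order term of the activation, which produces the Itô correction in [4], offers a shortcut for certain algebraic targets.

**Proposition 1** (An exceptional target). *Under Assumption 1, the function $f(x)=|x|^2$ has $\operatorname{ind}(f)=d$ and $\overline R(f)\le4$.*

### 3.2 Link with earlier results

Corollary 1 is the counterpart of the limit in [16] for networks with no linear layers. It separates scalar targets by their number of relevant directions, which the ranks in [9, 1] cannot do. Separations between the costs at depths two and three are proved in [17], without a formula for the deeper cost. Súkeník, Lampert and Mondelli [20] exploit the fact that the cost of fitting a finite sample can vanish with depth in normalized residual networks. Theorem 1 gives both the rate and the constant for (1.1).

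**Remark 2** (Finite samples). A network with $\kappa^2\le B\omega_L$ is $L^{\sqrt B/2}$-Lipschitz, by Lemma 1 below. Theorem 1 is therefore unchanged if the error is measured only on an $L^{-\sqrt d}$-dense subset of $\mathcal X$, which can have size polynomial in $L$. The sample must grow with $L$, since any fixed finite sample is interpolated by a function of one linear form.

We do not determine the cost of every non-generic target, for which Theorem 1 gives bounds only. The results concern minimizers of the penalty rather than training dynamics. They do not cover ReLU or blocks with two weight matrices.

### 3.3 Detailed proofs

Replacing $\sigma$ by $\sigma(\cdot/K)$ and $(A_k,b_k)$ by $(KA_k,Kb_k)$, we assume $K=1$ in all proofs. Put

$$N=\tfrac12\log L,\qquad\text{so that}\qquad \omega_L=N^2/L=N^2e^{-2N}.$$

#### 3.3.1 Proof of the upper bound and of Proposition 1

*Step 1: Shifts are free.* Consider a recursion $u_{k+1}=u_k+\sigma(A_ku_k+b_k)+c_k$ with arbitrary vectors $c_k$. The variables $h_k=u_k-\sum_{j<k}c_j$ satisfy (1.1) with the same matrices and different biases. The final shift is absorbed by $c$. We may therefore add constants at every layer.

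Fix $z_*$ with $\beta=\sigma'(z_*)\ne0$, and let $\psi(t)=\sigma(z_*+t/\beta)-\sigma(z_*)$. Then $|\psi(t)-t|\le Ct^2$. The layer

$$u\mapsto u+\psi(Mu) \tag{3.1}$$

is available at cost $\|M\|_F^2/\beta^2$.

*Step 2: Fixed linear maps have negligible cost.* As in [6], we spread a linear map over many layers. Applying (3.1) $n$ times with $M=X/n$ gives an Euler scheme with local error $O(n^{-2})$. It converges to $e^X$ uniformly on bounded sets and costs $O(1/n)$.

By polar decomposition, any matrix with positive determinant is a product of two exponentials. Taking $n=\lfloor L/N\rfloor$, we realize it up to $o(1)$ with $o(L)$ layers and cost $O(N/L)=o(\omega_L)$. This can be done on any fixed set of coordinates without reading or changing the others.

*Step 3: Stretching a coordinate.* Let $n=L-o(L)$ and $\lambda\in\{\sqrt L,L\}$. Define $a$ by $(1+a)^n=\lambda$, so that $a\sim(\log\lambda)/L$. Consider the scalar recursion $u_{k+1}=u_k+\psi(au_k)$. The variables $v_k=(1+a)^{-k}u_k$ satisfy

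$$|v_{k+1}-v_k|\le Ca^2(1+a)^kv_k^2 .$$

Since $\sum_{k<n}a(1+a)^k\le\lambda$, induction gives $|v_k|\le2|v_0|$ when $a\lambda|u_0|$ is small. In that case

$$u_n=\lambda u_0\bigl(1+O(a\lambda|u_0|)\bigr). \tag{3.2}$$

The cost is $na^2/\beta^2\sim(\log\lambda)^2/(\beta^2L)$. Several coordinates can be stretched in the same layers, and their costs add.

*Step 4: Assembling the network.* Let $r=\operatorname{ind}(f)$. Write $f$ as in (2.1), with $\Pi$ the first $r$ rows of some $O\in SO(d)$.

The activation is continuous and not a polynomial. By [11], the functions $z\mapsto\sigma(w\cdot z+b)$ therefore span a dense subspace of $C(\Pi\mathcal X)$. Rounding coefficients and repeating terms, we find an integer $p$ and maps $g^\pm$ such that $(g^+-g^-)/p$ is within $\varepsilon/2$ of $g$. Each component of $g^\pm$ is a finite sum of such functions with unit coefficients.

Write the first $d+2m$ coordinates as $(x,y^+,y^-)$, and apply the following operations in order.

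1. Apply $(x,y^+,y^-)\mapsto(Ox,\;y^++p\Lambda x,\;y^-)$, using Step 2.
2. Stretch the first $r$ coordinates by $\lambda=\sqrt L$, using all layers not needed elsewhere. By (3.2), they become $\sqrt L(\Pi x+o(1))$.
3. For each term of $g^\pm$, use one layer with the single nonzero row $w/\sqrt L$ to add that term to the appropriate coordinate of $y^\pm$. These layers cost $O(1/L)$ in total.
4. Apply $(y^+,y^-)\mapsto((y^+-y^-)/p,\;y^-)$, using Step 2.

For large $L$ the output is within $\varepsilon$ of $f$, and the cost is $(r/\beta^2+o(1))\omega_L$. Since $|\beta|$ can be arbitrarily close to $1$, we obtain $\overline R(f)\le r$.

*Step 5: The squared norm.* Choose $z_0$ with $\sigma''(z_0)\neq0$. Using $2d$ layers of total cost $2d/L$, add to $y^+$ the quantity

$$\sum_{i\le d}\Bigl[\sigma\bigl(z_0+\tfrac{x_i}{\sqrt L}\bigr)+\sigma\bigl(z_0-\tfrac{x_i}{\sqrt L}\bigr)-2\sigma(z_0)\Bigr]=\frac{\sigma''(z_0)|x|^2}{L}+O(L^{-2}).$$

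Stretch this coordinate by $\lambda=L$. Estimate (3.2) applies because $a\lambda|u_0|=O(a)$, and the cost is $(4/\beta^2+o(1))\omega_L$. Finally, divide $(y^+,y^-)$ by $\sigma''(z_0)$ using Step 2. Letting $|\beta|\to1$ proves Proposition 1. ∎

#### 3.3.2 Preliminary results

The first lemma extends to all orders the observation of [4] that nonlinearity is governed by quadratic variation.

**Lemma 1** (Derivatives of a block of layers). *Let $\Phi$ be the composition of the layers in an interval $I$, and let $\ell=\sum_{k\in I}\|A_k\|$. If $\kappa\le1$, then everywhere on $\mathbb R^D$,*

$$\|\nabla\Phi\|\le e^{\ell},\qquad \|\nabla^j\Phi\|\le C_j(\kappa e^{\ell})^j\quad(j\ge2),$$

*where $C_j$ depends only on $j$ and $\sigma$.*

*Proof.* Write $a_k=\|A_k\|$. Let $\Phi_k$ and $\ell_k$ be the composition and the sum over the layers of $I$ that precede $k$. The first derivative of layer $k$ has norm at most $1+a_k$, which gives the first bound.

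For $i\ge2$, the $i$-th derivative of layer $k$ sends $(v_1,\dots,v_i)$ to the coordinatewise product of $\sigma^{(i)}(A_kh+b_k)$ and $A_kv_1,\dots,A_kv_i$. Its norm is thus at most $Ca_k^i\le Ca_k^2\kappa^{i-2}$.

We argue by induction on $j\ge2$. As $\kappa\le1$, the bounds of lower order imply $\|\nabla^{j'}\Phi_k\|\le C\kappa^{j'-1}e^{j'\ell_k}$ for $1\le j'<j$. Faà di Bruno's formula gives

$$\|\nabla^j\Phi_{k+1}\|\le(1+a_k)\|\nabla^j\Phi_k\|+C\sum_{i=2}^ja_k^2\kappa^{i-2}\kappa^{j-i}e^{j\ell_k}.$$

The initial map is the identity, whose $j$-th derivative vanishes. Iterating yields $\|\nabla^j\Phi\|\le C\kappa^{j-2}e^{j\ell}\sum_ka_k^2\le C\kappa^je^{j\ell}$. ∎

**Lemma 2** (Volume of a nearly degenerate polynomial image). *Let $P$ be a polynomial map of degree at most $p$ from $\mathbb R^r$ to a Euclidean space. Let $\Omega\subset[0,1]^r$ be measurable. Suppose that $|P-y|\le4$ and $s_r(\nabla P)\le\tau$ on $\Omega$, for some point $y$. Then*

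$$\int_\Omega\operatorname{Jac}P\le C(r,p)\,\tau .$$

*Proof.* The map $P-y$ takes values in the span of its coefficients. Using orthonormal coordinates on this span, we may assume that $y=0$ and that $P$ has at most $\binom{r+p}{r}$ components.

On $\Omega$ we have $\operatorname{Jac}P\le\tau\prod_{i<r}s_i(\nabla P)$. The last product is at most the sum of the absolute values of the minors of order $r-1$. Up to sign, each minor is the Jacobian determinant of a map

$$u\mapsto(P_{i_1}(u),\dots,P_{i_{r-1}}(u),u_j).$$

This map sends $\Omega$ into a box of volume $8^{r-1}$. By Bézout's theorem, each point has at most $p^{r-1}$ nondegenerate preimages. The area formula bounds the integral of the absolute value of the minor by $(8p)^{r-1}$. The number of minors depends only on $r$ and $p$. ∎

We also use three published results.

- **(A) Small volume implies small width** [12, 15]. For each $r\ge1$ there is $\epsilon_r>0$ with the following property. If every unit ball of a compact metric space has $\mathcal H^r$-measure less than $\epsilon_r$, then its Urysohn $(r-1)$-width is at most $1$. In particular, the space has a finite open cover by sets of diameter at most $2$ in which no point belongs to more than $r$ sets.
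- **(B) Lebesgue's covering theorem** [8]. If no point belongs to more than $r$ members of a finite open cover of an $r$-cube, then some member meets two opposite faces.
- **(C) Semialgebraic limits** [2, 13]. Let $Y\subset\mathbb R^a\times\mathbb R^b$ be semialgebraic. If compact fibers $Y_{p_n}\subset\mathbb R^b$ converge to a compact set in the Hausdorff distance, then the limit is semialgebraic. The parameters $p_n$ need not be bounded.

#### 3.3.3 Proof of the lower bounds

Call a sequence of networks with depths $L\to\infty$ *$B$-admissible* if $F\to f$ uniformly and $\kappa^2\le B\omega_L$. Such a sequence exists for every $B>\underline R(f)$. By the Cauchy–Schwarz inequality, it satisfies

$$\kappa\le\sqrt B\,Ne^{-N},\qquad \sum_{k\in I}\|A_k\|\le N\sqrt{B|I|/L} \tag{3.3}$$

for every interval $I$ of layers.

If $B<1$, Lemma 1 gives $\|\nabla^2F\|\le CN^2e^{-2(1-\sqrt B)N}\to0$, so $f$ is affine. This proves the last assertion of Theorem 1.

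Now let $r=\operatorname{trk}(f)\ge1$. Choose $Q=[0,\eta]^r$ and an affine isometry $\iota:Q\to\mathcal X$ such that $f\circ\iota$ is arc-free. Given $\gamma\in(0,1/3)$, set

$$S=\lceil8B/\gamma^2\rceil,\qquad k_\nu=\lfloor\nu L/S\rfloor,\qquad H_\nu=h_{k_\nu}\circ\iota,\qquad \mathbf H=(H_0,\dots,H_S).$$

The map $\mathbf H$ records the hidden state at $S+1$ depths.

**Proposition 2** (Every direction is stretched). *Along any $B$-admissible sequence, for all large $L$, there is $u\in Q$ with*

$$s_r(\nabla\mathbf H(u))\ge e^{(1-3\gamma)N}.$$

*Proof.* Put $\rho=e^{(1-2\gamma)N}$ and $H=\mathbf H/\rho$. If the claim fails, then along a subsequence

$$s_r(\nabla H)\le e^{-\gamma N}\quad\text{everywhere on }Q. \tag{3.4}$$

We derive a contradiction in five steps. Steps 1 and 2 approximate the network by a polynomial wherever $H$ varies by a bounded amount. Steps 3 and 4 show that one such region crosses the cube. Step 5 passes to the limit. The combination of Taylor approximation with degree bounds follows the method of Yomdin [23].

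*Step 1: Blocks of layers.* Let $\Phi_\nu$ be the composition of layers $k_{\nu-1},\dots,k_\nu-1$, so that $H_\nu=\Phi_\nu\circ H_{\nu-1}$. Each block has at most $2L/S$ layers. By (3.3), its length $\ell$ is at most $\gamma N/2$. For large $L$, Lemma 1 gives

$$\|\nabla\Phi_\nu\|\le e^{\gamma N},\qquad \|\nabla^j\Phi_\nu\|\le C_je^{-j(1-\gamma)N}\quad(j\ge2). \tag{3.5}$$

Let $\mu=e^{S\gamma N}$. Then $\|\nabla\Phi_\nu\|\le\mu$, $\|\nabla H_\nu\|\le\mu$ and $\|\nabla^2\Phi_\nu\|\le1$.

*Step 2: Polynomial approximation.* Fix $u_0\in Q$ and put $q=S^2+rS+1$. All estimates below are uniform in $u_0$. Let $T_\nu$ be the Taylor polynomial of degree $q$ of $\Phi_\nu$ at $H_{\nu-1}(u_0)$. On the ball of radius $5\rho$ about this point, (3.5) gives

$$|\Phi_\nu-T_\nu|+\|\nabla\Phi_\nu-\nabla T_\nu\|\le\delta:=Ce^{-q\gamma N}. \tag{3.6}$$

Define $P_0=H_0$, $P_\nu=T_\nu\circ P_{\nu-1}$ and $P=(P_0,\dots,P_S)/\rho$. These are polynomial maps of degree at most $q^S$.

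Take $u\in Q$ such that either $|H(u)-H(u_0)|\le4$ or $|P(u)-H(u_0)|\le4$. Let

$$e_\nu=|P_\nu(u)-H_\nu(u)|+\|\nabla P_\nu(u)-\nabla H_\nu(u)\|.$$

If $e_{\nu-1}\le1$, then in both cases $P_{\nu-1}(u)$ lies in the ball where (3.6) holds. Hence $|P_\nu-H_\nu|\le\delta+\mu e_{\nu-1}$ at $u$. For the derivative, write

$$\begin{aligned}\nabla P_\nu-\nabla H_\nu={}&(\nabla T_\nu-\nabla\Phi_\nu)(P_{\nu-1})\,\nabla P_{\nu-1}+\nabla\Phi_\nu(P_{\nu-1})\,(\nabla P_{\nu-1}-\nabla H_{\nu-1})\\&+\bigl(\nabla\Phi_\nu(P_{\nu-1})-\nabla\Phi_\nu(H_{\nu-1})\bigr)\nabla H_{\nu-1}.\end{aligned}$$

This has norm at most $2\mu\delta+2\mu e_{\nu-1}$. Thus $e_\nu\le3\mu(\delta+e_{\nu-1})$. Since $e_0=0$ and $(6\mu)^S\delta\le C\mu^{-r}e^{-\gamma N}\le1$ for large $L$, induction gives

$$e_\nu\le(6\mu)^\nu\delta\le C\mu^{-r}e^{-\gamma N},\qquad 0\le\nu\le S. \tag{3.7}$$

Consequently, (3.7) holds on the set

$$\Omega(u_0)=\{u\in Q:|P(u)-H(u_0)|\le4\},$$

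and this set contains $\{u\in Q:|H(u)-H(u_0)|\le2\}$.

*Step 3: The image has small local volume.* On $\Omega(u_0)$, estimates (3.4) and (3.7) give $s_r(\nabla P)\le Ce^{-\gamma N}$. Since $\|\nabla H\|\le C\mu$, estimate (3.7) also gives $|\operatorname{Jac}H-\operatorname{Jac}P|\le Ce^{-\gamma N}$ there. By the area formula and Lemma 2,

$$\mathcal H^r\bigl(\{y\in H(Q):|y-H(u_0)|\le1\}\bigr)\le\int_{\Omega(u_0)}\operatorname{Jac}H\le Ce^{-\gamma N}.$$

For large $L$, result (A) therefore applies to the compact set $H(Q)$.

*Step 4: One region crosses the cube.* Pull back the cover given by (A) to $Q$, and split each member into its connected components. These components are open in $Q$, and no point lies in more than $r$ of them. Extract a finite subcover and apply (B). We obtain a connected set $Z\subset Q$ that meets two opposite faces and satisfies $\operatorname{diam}H(Z)\le2$.

Choose $u_0\in Z$. Then $Z\subset\Omega(u_0)$ by Step 2. Hence some coordinate of $u$ takes every value in $[0,\eta]$ on $\Omega(u_0)$. Passing to a subsequence, we may assume that it is always the same coordinate.

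*Step 5: Passage to the limit.* Consider the compact sets

$$\Gamma_L=\{(u,\;UP_S(u)+c):u\in\Omega(u_0)\}.$$

They are defined by the scalar polynomial $|P-H(u_0)|^2$ and the $m$ components of $UP_S+c$. All of these have degree at most $2q^S$. Taking their coefficients as parameters, the sets $\Gamma_L$ are fibers of a single semialgebraic family, independent of $L$ and $D$.

By (3.7) and the uniform convergence $F\to f$, we have $\sup_{\Omega(u_0)}|UP_S+c-f\circ\iota|\to0$. The sets $\Gamma_L$ are thus uniformly bounded, and a subsequence converges in the Hausdorff distance to a compact subset $\Gamma$ of the graph of $f\circ\iota$. By (C), $\Gamma$ is semialgebraic. By Step 4, it projects onto $[0,\eta]$, so it is infinite. This contradicts the fact that $f\circ\iota$ is arc-free. ∎

*End of the proof of Theorem 1.* The product of the $r$ largest singular values is submultiplicative, being the norm of the $r$-th exterior power. The matrix $\nabla\mathbf H(u)$ is obtained from the isometry $\nabla H_0$ by left multiplications of two kinds.

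- At the start of each block, we append a copy of the last $D$ rows. This operation has norm $\sqrt2$.
- At layer $k$, we multiply the last $D$ rows by $I+\operatorname{diag}(\sigma')A_k$ and keep the other rows. As $|\sigma'|\le1$, the $i$-th singular value of this operation is at most $1+s_i(A_k)$.

It follows that

$$s_r(\nabla\mathbf H(u))^r\le2^{rS/2}\exp\Bigl(\sum_k\sum_{i\le r}s_i(A_k)\Bigr).$$

We combine this with Proposition 2, let $L\to\infty$, and then let $\gamma\to0$. This yields

$$\liminf_{L\to\infty}\frac1N\sum_k\sum_{i\le r}s_i(A_k)\ge r. \tag{3.8}$$

By the Cauchy–Schwarz inequality, the double sum is at most $\sqrt{rL}\,\kappa\le\sqrt{rB}\,N$. Hence $B\ge r$ for every $B>\underline R(f)$, which proves $\underline R(f)\ge r$. ∎

## 4 Asymptotic analysis of the optimal weights

### 4.1 Low-rank weights and recovery of the index space

Suppose that $\operatorname{trk}(f)=\operatorname{ind}(f)=r\ge1$. A sequence of networks with depths $L\to\infty$ is *optimal* if $F\to f$ uniformly and $\kappa^2/\omega_L\to r$. Optimal sequences exist by Theorem 1 and a diagonal argument. All of them share the main features of the construction in Section 3.3.1.

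**Theorem 2** (Structure of optimal networks). *Let Assumption 1 hold, consider an optimal sequence, and put $a_L=\log L/(2KL)$. Fix $t\in(0,1)$ and $x_0\in\mathcal X$, and let $J=\nabla h_{\lfloor tL\rfloor}(x_0)$.*

1. *On average over the layers, the weights have $r$ singular values close to $a_L$, and the others are negligible:*
$$\frac1L\sum_k\Bigl[\sum_{i\le r}\Bigl(\frac{s_i(A_k)}{a_L}-1\Bigr)^2+\sum_{i>r}\Bigl(\frac{s_i(A_k)}{a_L}\Bigr)^2\Bigr]\to0 .$$
2. *The hidden state is asymptotically affine, in the sense that $\sup_{\mathcal X}\|\nabla h_{\lfloor tL\rfloor}-J\|\to0$. Moreover, $s_i(J)=L^{t/2+o(1)}$ for $i\le r$, and $s_i(J)\le L^{o(1)}$ for $i>r$.*
3. *The span of the first $r$ right singular vectors of $J$ converges to $\mathcal V(f)$.*

### 4.2 Connection with neural ODE limits

Residual networks scaled by $1/L$ converge to neural ODEs when differences between consecutive layers are penalized [21], and under gradient flow from a suitable smooth initialization [22]. The optimal networks above behave differently. Their hidden states spread at rate $L^{t/2+o(1)}$ and have no finite limit. Their quadratic variation tends to zero, unlike in the diffusive regime of [4]. Weights of size $1/L$ would give an affine limit, as in the linear ODE regime of [4], and the additional factor $\log L$ is what makes nonlinear targets reachable. Part 1 of Theorem 2 is analogous to the bottleneck structure found in [10] for feedforward networks.

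### 4.3 Proof of Theorem 2

We again take $K=1$, so that $a_L=N/L$. For large $L$ the sequence is $(r+1)$-admissible.

*Step 1: Singular values of the weights.* Expanding the squares, the expression in part 1 equals

$$\frac{\kappa^2}{\omega_L}-\frac2N\sum_k\sum_{i\le r}s_i(A_k)+r .$$

It is nonnegative, and its upper limit is at most $0$ by (3.8). This proves part 1. By the Cauchy–Schwarz inequality, it follows that for each fixed $j$, uniformly over intervals $I$,

$$\sum_{k\in I}\sum_{i\le j}s_i(A_k)\le\min(j,r)\,N\frac{|I|}{L}+o(N). \tag{4.1}$$

*Step 2: Splitting the network.* Write $h=h_{\lfloor tL\rfloor}$ and let $\Phi$ be the composition of the remaining layers, so that $F=U\Phi\circ h+c$. Lemma 1 and (4.1) with $j=1$ give

$$\begin{aligned}\|\nabla h\|&\le e^{tN+o(N)},&\|\nabla^2h\|&\le e^{-2(1-t)N+o(N)},\\ \|\nabla\Phi\|&\le e^{(1-t)N+o(N)},&\|\nabla^2\Phi\|&\le e^{-2tN+o(N)}.\end{aligned} \tag{4.2}$$

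In particular, $\nabla h-J\to0$ uniformly on $\mathcal X$.

*Step 3: Singular values of $J$.* Take $0<3\gamma<\min(t,1-t)$, and let $u$ be given by Proposition 2. For each unit vector $v\in\mathbb R^r$, some $\nu$ satisfies

$$|\nabla H_\nu(u)v|\ge e^{(1-3\gamma)N}/\sqrt{S+1}.$$

By (4.1), all Jacobians up to layer $\lfloor tL\rfloor$ have norm at most $e^{tN+o(N)}$. Hence $k_\nu>\lfloor tL\rfloor$ for large $L$. The layers in between stretch by at most $e^{(1-t)N+o(N)}$, so

$$|\nabla(h\circ\iota)(u)v|\ge e^{(t-3\gamma)N-o(N)}$$

uniformly in $v$. Since $\nabla h-J\to0$ and $\gamma$ is arbitrary, $s_r(J)\ge e^{tN-o(N)}$. Together with (4.2), this determines the first $r$ singular values.

If $r<d$, submultiplicativity and (4.1) with $j=r+1$ give $\prod_{i\le r+1}s_i(J)\le e^{rtN+o(N)}$. Therefore $s_{r+1}(J)\le e^{o(N)}$, which completes part 2.

*Step 4: The index space.* There is nothing to prove if $r=d$. Otherwise, let $v_L$ be a unit vector orthogonal to the first $r$ right singular vectors of $J$. By part 2, $|\nabla h\,v_L|\le e^{o(N)}$ on $\mathcal X$. For any unit vector $w$, the chain rule and (4.2) give

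$$|\nabla^2F[v_L,w]|\le\|\nabla^2\Phi\|\,|\nabla h\,v_L|\,\|\nabla h\|+\|\nabla\Phi\|\,\|\nabla^2h\|\le e^{-tN+o(N)}+e^{-(1-t)N+o(N)}.$$

The right-hand side tends to $0$. If $v_L\to v$ along a subsequence, then $\nabla\partial_vf=0$ in the sense of distributions, so $v\in\mathcal V(f)^\perp$.

Every limit point of the span of the last $d-r$ right singular vectors is thus contained in $\mathcal V(f)^\perp$. Both spaces have dimension $d-r$, so they coincide. Compactness of the Grassmannian gives part 3. ∎

## A Auxiliary lemma

**Lemma 3.**

1. *The functions $\sum_{i\le r}e^{z_i}$ and $\log(1+\sum_{i\le r}e^{z_i})$ are arc-free on $\mathbb R^r$.*
2. *For any compact $Z\subset\mathbb R^r$, the arc-free functions form a comeagre subset of $C(Z,\mathbb R^m)$.*

*Proof.* We recall a classical argument going back to Liouville. Let $\phi_1,\dots,\phi_n$ be analytic algebraic functions on an interval, with nonconstant pairwise differences. Then the functions $e^{\phi_a}$ are linearly independent over the algebraic functions.

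Indeed, take a shortest relation $\sum_ac_ae^{\phi_a}=0$, which has at least two terms. Divide by its first term and differentiate. The resulting relation is shorter, so all its terms vanish. Thus $(c_a/c_1)e^{\phi_a-\phi_1}$ is constant, and $e^{\phi_a-\phi_1}$ is algebraic. This is impossible, because a nonconstant algebraic function has a pole on its compact Riemann surface, where its exponential has an essential singularity.

Every infinite semialgebraic set contains a compact semialgebraic arc parametrized by analytic algebraic functions. Suppose that such an arc $(z(t),y(t))$ lies in one of the two graphs. Then some $z_i$ is nonconstant, and

$$\sum_ie^{z_i}-y\,e^0=0\qquad\text{or}\qquad e^0+\sum_ie^{z_i}-e^y=0 .$$

Group together exponents that differ by constants. In the first relation, the class of a nonconstant $z_i$ has a positive coefficient. In the second, the exponents $0,z_1,\dots,z_r$ fall into at least two classes, and a class not containing $y$ has a positive coefficient. Both cases contradict linear independence. This proves part 1.

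For part 2, take any polynomial map and add $\epsilon\sum_ie^{z_i}$, with $\epsilon\ne0$, to its first component. The result is arc-free by part 1, since polynomial images of semialgebraic sets are semialgebraic. Arc-free functions are therefore dense.

Let $E_q$ be the set of functions whose graph contains a compact connected set of diameter at least $1/q$, described by a Boolean combination of at most $q$ polynomial inequalities of degree at most $q$. Every function that is not arc-free belongs to some $E_q$. For fixed $q$, the sets in this definition are fibers of finitely many semialgebraic families. By (C), the graph of any uniform limit of elements of $E_q$ contains a connected semialgebraic set of diameter at least $1/q$. The closure of $E_q$ thus contains no arc-free function, so it has empty interior. Hence $\bigcup_qE_q$ is meagre. ∎
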